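# The Proximal Point Algorithm with Finite Averaging Memory: Exact Step-Size Conditions and Acceleration with Three Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schemes in which the resolvent of a maximal monotone operator on a Hilbert space, with prescribed steps $\lambda_n>0$, is applied to a convex combination of the last $d$ iterates. The case $d=2$ is a discrete damped oscillator. We determine exactly when the weights can be chosen, in terms of the steps alone, so that the iterates converge weakly to a zero of every such operator that has one. For $d=1$ the answer is the Brézis–Lions condition $\sum\lambda_n^2=\infty$. For $d=2$ it is that the partial sums of $\sum(-1)^n\lambda_n$ have infinite quadratic variation. For $d\ge3$ it is $\sum\lambda_n=\infty$. In the last case the weights we construct also give a residual of order $1/(\lambda_1+\dots+\lambda_n)$, which no convex combination of past iterates can improve in the worst case. With constant steps, averaging three iterates thus gives the rate $1/n$, while averaging two cannot beat $1/\sqrt n$.

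## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $\rightharpoonup$ denotes weak convergence. For a maximal monotone operator $A$ in $H$ we write $J_\lambda=(I+\lambda A)^{-1}$ and $Z=A^{-1}(0)$.

Discretizing the damped oscillator

$$u''(t)+\gamma u'(t)+Au(t)\ni0 \tag{1.1}$$

led Alvarez and Attouch [1] to the inertial proximal method. Using central differences, Khatibzadeh [2] obtained instead

$$u_{n+1}=J_{\lambda_{n+1}}\big((1-\alpha_n)u_n+\alpha_nu_{n-1}\big),\qquad 0\le\alpha_n\le1, \tag{1.2}$$

which interpolates rather than extrapolates. Assuming that $\alpha_n$ decreases to $0$, he proved that bounded iterates converge weakly to a zero if $\inf\lambda_n>0$. He proved the same for their weighted averages if $\sum\lambda_n=\infty$ and $\alpha_n/\lambda_n\to0$.

For $\alpha_n=0$, (1.2) is the proximal point algorithm [3, 4]. If $Z\ne\emptyset$, its averages converge weakly to a zero whenever $\sum\lambda_n=\infty$ [5, 6]. Brézis and Lions [5] showed that the iterates themselves do so when $\sum\lambda_n^2=\infty$, and that a plane rotation defeats the algorithm otherwise. We ask whether the memory in (1.2) can close the gap between these two conditions and, if it cannot, how much memory is needed. We therefore consider the *$d$-step scheme*

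$$u_n=J_{\lambda_n}\bar u_n,\qquad \bar u_n=\sum_{i=1}^d\pi_{n,i}u_{n-i}\quad(n\ge1),\qquad u_k=x\quad(k\le0), \tag{1.3}$$

where $\lambda_n>0$, $\pi_{n,i}\ge0$ and $\sum_i\pi_{n,i}=1$. This is a mean value process in the sense of Mann [7]; sufficient conditions for the convergence of such processes are given in [8].

Put $t_n=\sum_{k=1}^n\lambda_k$ and $\Delta_n=\sum_{k=1}^n(-1)^k\lambda_k$, and define

$$
\begin{gathered}
V_n(1)^2=\sum_{k=1}^n\lambda_k^2,\qquad
V_n(2)^2=\max_{0\le n_0<\dots<n_r\le n}\ \sum_{j=1}^r(\Delta_{n_j}-\Delta_{n_{j-1}})^2,\\
V_n(d)=t_n\quad(d\ge3).
\end{gathered}\tag{1.4}
$$

The second quantity is the quadratic variation that defines James's space [9]. We prove that weights depending only on the steps can make (1.3) converge weakly to a zero, for every $A$ with $Z\neq\emptyset$, if and only if $V_n(d)\to\infty$ (Theorem 2.8). Thus (1.2) does go beyond the Brézis–Lions condition, by an amount that can be described exactly, and one more term closes the gap.

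Three terms also produce acceleration. With constant steps, the worst-case residual of the proximal point algorithm has order $n^{-1/2}$ [5, 10]. The order $n^{-1}$ is reached by Halpern's anchored iteration [11–13] and by extrapolation with a correction term [14, 15], and it is optimal [16]. The method of [15] also gives $o(1/n)$ and weak convergence. Moving anchors are studied in [17], and negative momentum for explicit methods in [18]. To our knowledge, the order $n^{-1}$ has not been obtained from convex combinations of a bounded number of recent iterates. Theorem 2.4 gives the order $1/t_n$ with three iterates, for arbitrary nonsummable steps. Theorem 2.2 shows that three is the least number for which this is possible.

Lemmas 2.1 and 2.6 build on Kobayashi's comparison of proximal sequences [19], and the doubling of variables in Lemma 2.6 is modeled on Kuznetsov's argument [20]. For earlier use of random walks in the analysis of Mann iterations, see [21].

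We write $f_n=(\bar u_n-u_n)/\lambda_n\in Au_n$ for the *residual*. A step is *plain* if $\bar u_n=u_{n-1}$. An index $m\ge0$ is a *restart* if $m=0$ or if no later step gives positive weight to an index smaller than $m$.

## 2. Main Results

We first prove the lower bounds, then treat three-step and two-step schemes in turn. Standard facts on monotone operators are taken from [22]. If $u=J_\lambda b$, $\tilde u=J_\lambda\tilde b$, $f=(b-u)/\lambda$ and $\tilde f=(\tilde b-\tilde u)/\lambda$, then

$$|u-\tilde u|^2+\lambda^2|f-\tilde f|^2\le|b-\tilde b|^2. \tag{2.1}$$

Hence $|u_n-p|\le|u_m-p|$ whenever $p\in Z$, $m$ is a restart and $n\ge m$. Since $v=J_\lambda(v+\lambda g)$ for $g\in Av$, a plain step does not increase the norm of the residual.

We also use Opial's lemma [23]: if $Z\neq\emptyset$, $\lim|u_n-p|$ exists for every $p\in Z$, and all weak cluster points lie in $Z$, then $u_n$ converges weakly to a point of $Z$.

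Fix a restart $m$. Take independent random variables $\xi_n,I_n$, with $\xi_n$ exponential of mean one and $\mathbb P(I_n=i)=\pi_{n,i}$. Define the *clock started at $m$* by

$$S_k=0\quad(k\le m),\qquad S_n=\lambda_n\xi_n+S_{n-I_n}\quad(n>m). \tag{2.2}$$

Thus $S_n$ is the sum of the $\lambda_k\xi_k$ along a random path descending from $n$ to $m$.

**Lemma 2.1.** *Let $m$ be a restart and $n\ge m$.*

*(a) If $H=\mathbb C$ and $Az=\mathrm i\omega z$ with $\omega$ real, then $u_n=\mathbb E[\exp(-\mathrm i\omega S_n)]\,u_m$.*

*(b) If $A$ is maximal monotone and $g\in Av$, there are $v'$ and $g'\in Av'$ such that*

$$|g'|\le|g|,\qquad |u_n-v'|\le|u_m-v|+|g|\,(\operatorname{Var}S_n)^{1/2}.$$

*Proof.* Part (a) follows by induction from $\mathbb E\exp(-\mathrm i\omega\lambda\xi_n)=(1+\mathrm i\omega\lambda)^{-1}$.

For (b), let $y$ solve $y'+Ay\ni0$, $y(0)=v$. By [22, Théorème 3.1], $y$ is $|g|$-Lipschitz and each $Ay(s)$ contains an element of norm at most $|g|$. Put $\rho=|u_m-v|$. It suffices to show

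$$|u_n-y(s)|\le\rho+|g|\,\mathbb E|S_n-s|\qquad(s\ge0), \tag{2.3}$$

since we may then take $v'=y(\mathbb ES_n)$.

Inequality (2.3) is clear for $n=m$. Suppose it holds for the indices preceding $n$, and put $S'=S_{n-I_n}\geq 0$. By convexity, $|\bar u_n-y(s)|\le\rho+|g|\mathbb E|S'-s|$. The Lipschitz function $\phi(s)=|u_n-y(s)|$ satisfies $\phi\phi'\le(u_n-y,f_n)$ almost everywhere, by monotonicity. Hence $\lambda_n\phi'+\phi\le|\bar u_n-y|$ almost everywhere. Also $\phi(0)\le|\bar u_n-v|+\lambda_n|g|$. Integration gives

$$\phi(s)\le\rho+|g|\Big(e^{-s/\lambda_n}(\mathbb ES'+\lambda_n)+\int_0^s\frac{e^{-r/\lambda_n}}{\lambda_n}\,\mathbb E|S'+r-s|\,dr\Big).$$

The expression in parentheses equals $\mathbb E|S'+\lambda_n\xi_n-s|$, which proves (2.3). □

The next theorem limits what any choice of weights can achieve.

**Theorem 2.2.** *Let $H=\mathbb C$, $Az=\mathrm i\omega z$ with $\omega>0$, and $x=1$, so that $Z=\{0\}$. Every $d$-step scheme satisfies*

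$$|u_n|\ge1-\omega^2V_n(d)^2. \tag{2.4}$$

*In particular, for each $n\geq1$ there is an $\omega$ for which $|f_n|\ge1/(3V_n(d))$. If $V_n(d)$ is bounded, there is an $\omega$ for which $|u_n|\ge3/4$ for all $n$.*

*Proof.* Start the clock at $0$. By Lemma 2.1(a),

$$|u_n|\ge\mathbb E\cos\big(\omega(S_n-\mathbb ES_n)\big)\ge1-\tfrac12\omega^2\operatorname{Var}S_n.$$

So (2.4) follows from $\operatorname{Var}S_n\le2V_n(d)^2$, which we now prove. For $d=1$ the variance is $\sum_{k\le n}\lambda_k^2$. For any $d$ we have $0\le S_n\le\sum_{k\le n}\lambda_k\xi_k$, so $\mathbb ES_n^2\le2t_n^2$. This settles $d\ge3$.

Let $d=2$. Put $\alpha_k=\pi_{k+1,2}$, $v_k=\operatorname{Var}S_k$ and $z_k=(-1)^k(\mathbb ES_k-\mathbb ES_{k-1})$. Then $z_0=0$, and (2.2) gives

$$
\begin{aligned}
z_{k+1}&=\Delta_{k+1}-\Delta_k+\alpha_kz_k,\\
v_{k+1}&=\lambda_{k+1}^2+(1-\alpha_k)v_k+\alpha_kv_{k-1}+\alpha_k(1-\alpha_k)z_k^2.
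\end{aligned}\tag{2.5}
$$

By induction, $v_n\le V_n(1)^2+\sum_{1\le k<n}(1-\alpha_k)z_k^2$.

Mark the index $0$, and mark each $k\ge1$ independently with probability $1-\alpha_k$. Let $\tau_k$ be the largest marked index smaller than $k$. The numbers $\mathbb E(\Delta_k-\Delta_{\tau_k})$ satisfy the first recursion in (2.5) and equal $z_1$ for $k=1$. They therefore equal $z_k$. Since $\tau_k$ is independent of the mark at $k$, Jensen's inequality yields

$$\sum_{1\le k<n}(1-\alpha_k)z_k^2\le\mathbb E\sum_{\substack{1\le k<n\\ k\text{ marked}}}(\Delta_k-\Delta_{\tau_k})^2\le V_n(2)^2.$$

As $V_n(1)\le V_n(2)$, we obtain (2.4).

For the last two assertions take, respectively, $\omega=1/(\sqrt3\,V_n(d))$ and $\omega=1/(2\sup_nV_n(d))$, and note that $|f_n|=\omega|u_n|$. □

Both positive results use the following construction. A *block* is a set of indices $m<k\le m'$ lying between two restarts $m$ and $m'$. During a block we keep two current points, starting from $X_m=Y_m=u_m$. Each index $k$ is of one of two kinds:

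$$
\begin{aligned}
&\text{X-step:}&&X_k=u_k=J_{\lambda_k}\big((1-\theta_k)X_{k-1}+\theta_kY_{k-1}\big),&&Y_k=Y_{k-1};\\
&\text{Y-step:}&&Y_k=u_k=J_{\lambda_k}Y_{k-1},&&X_k=X_{k-1}.
\end{aligned}\tag{2.6}
$$

Here $0\le\theta_k\le1$, and we set $\theta_k=0$ at Y-steps. Let $a_k$ and $b_k$ be the sums of the $\lambda_i$ over the X-steps and the Y-steps in $(m,k]$, respectively. Put

$$D_k=X_k-Y_k,\qquad L_k=a_k-b_k,\qquad w_k=\prod_{k<i\le m'}(1-\theta_i).$$

We call $L_k$ the *lag*.

**Lemma 2.3.** *Suppose that $m'$ is an X-step and $p\in Z$. Then $\Phi_k=w_k|X_k-p|^2+(1-w_k)|Y_k-p|^2$ is nonincreasing for $m\le k\le m'$, and $\sigma^2:=|u_m-p|^2-|u_{m'}-p|^2$ satisfies*

$$\sigma^2\ge\sum_{\text{X-steps}}\big(w_{k-1}\theta_k|D_{k-1}|^2+w_k\lambda_k^2|f_k|^2\big)+\sum_{\text{Y-steps}}(1-w_k)\lambda_k^2|f_k|^2. \tag{2.7}$$

*Proof.* At an X-step, (2.1) gives

$$|X_k-p|^2+\lambda_k^2|f_k|^2\le(1-\theta_k)|X_{k-1}-p|^2+\theta_k|Y_{k-1}-p|^2-\theta_k(1-\theta_k)|D_{k-1}|^2.$$

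Multiply by $w_k$ and use $w_{k-1}=(1-\theta_k)w_k$. It follows that $\Phi_{k-1}-\Phi_k$ is at least the $k$th term of (2.7). At a Y-step the same conclusion comes directly from (2.1). Finally, $\Phi_m-\Phi_{m'}=\sigma^2$. □

In the next theorem $X$ is pulled toward $Y$ while receiving more of the total step length than $Y$. The residual of $X$ then falls by a fixed factor in each block, up to a controlled error.

**Theorem 2.4.** *Assume that $\sum\lambda_n=\infty$. There is a three-step scheme, with weights depending only on $\{\lambda_n\}$, such that for every maximal monotone $A$ with $Z\ne\emptyset$ and every $x$:*

*(a) $|f_n|\le1100\,\operatorname{dist}(x,Z)/t_n$ for all $n\ge1$;*

*(b) $t_n|f_n|\to0$, and $u_n$ converges weakly to a point of $Z$.*

*Proof.* **Construction.** Let $m_0=1$. Given $m=m_j$, let $m'=m_{j+1}$ be the first index with

$$T:=t_{m'}-t_m\ge t_m/32.$$

If $\lambda_{m'}>t_m/32$, call the block $(m,m']$ *long* and use plain steps throughout it.

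Otherwise call it *short*; then $T<t_m/16$. Choose a residue class modulo $3$ whose steps in the block have total length at most $T/3$. Provisionally label its members Y and the other indices X. The lag at $m'$ is then at least $T/3$. Let $n^*$ be an index at which the lag is maximal. It is an X-step, and $L_{n^*}\ge T/3$. Keep the labels up to $n^*$, and at the X-steps there put

$$\theta_k=\kappa\lambda_k,\qquad\kappa=\frac1{2T}.$$

After $n^*$ use plain steps, regarded as X-steps with $\theta_k=0$.

For $k\le n^*$, both $X_{k-1}$ and $Y_{k-1}$ are among $u_{k-1},u_{k-2},u_{k-3}$. We have therefore defined a three-step scheme.

**Proof of (a).** Fix $p\in Z$. Put $R=|x-p|$ and $Q_j=t_{m_j}|f_{m_j}|$. All iterates lie within distance $R$ of $p$, so $|D_k|\le2R$ and $\lambda_k|f_k|\le2R$.

Consider a short block, and let $\rho=|f_m|$. For $m\le k\le n^*$, let $f_k^X\in AX_k$ be the residual of the iterate $X_k$, and set

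$$F_k=f_k^X+\kappa D_k.$$

The points $Y_k$ form an ordinary proximal sequence. A Y-step therefore moves $Y$ by at most $\lambda_k\rho$, and gives $|F_k|\le|F_{k-1}|+\kappa\lambda_k\rho$.

At an X-step we have

$$X_{k-1}=J_{\lambda_k}(X_{k-1}+\lambda_kf^X_{k-1}),\qquad X_k=J_{\lambda_k}(X_{k-1}-\kappa\lambda_kD_{k-1}).$$

Hence $|X_k-X_{k-1}|\le\lambda_k|F_{k-1}|$. The second identity can also be written $(1-\theta_k)(X_k-X_{k-1})=-\lambda_kF_k$. Thus $|F_k|\le(1-\kappa\lambda_k)|F_{k-1}|$.

Since $F_m=f_m$ and $\kappa b_k\le1/6$, induction gives

$$|F_k|\le(e^{-\kappa a_k}+\kappa b_k)\rho\le\tfrac76\rho\qquad(m\le k\le n^*). \tag{2.8}$$

So each step up to $n^*$ moves its point by at most $\frac76\lambda_k\rho$. Consequently $|D_k|\le\frac76T\rho$ and $|f_k^X|\le\frac74\rho$. Plain steps do not increase the residual. In short and long blocks alike, we obtain

$$t_k|f_k|\le\tfrac{33}{32}\cdot\tfrac74\,Q_j,\qquad|u_k-u_m|\le\tfrac1{32}\cdot\tfrac74\,Q_j\qquad(m\le k<m'). \tag{2.9}$$

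At $k=n^*$ we have $\kappa a_k\ge\frac16+\kappa b_k$. The function $s\mapsto e^{-1/6-s}+s$ increases on $[0,\frac16]$, so (2.8) gives

$$|F_{n^*}|\le\big(e^{-1/3}+\tfrac16\big)\rho\le\tfrac89\rho.$$

Therefore $|f_{m'}|\le\frac89\rho+\kappa|D_{n^*}|$. Using $t_{m'}\le\frac{17}{16}t_m$ and $t_{m'}\le33T$, we find

$$Q_{j+1}\le\tfrac{17}{18}Q_j+\tfrac{33}2|D_{n^*}|\qquad\text{for a short block.} \tag{2.10}$$

In a long block $t_{m'}\le34\lambda_{m'}$, so

$$Q_{j+1}\le34\lambda_{m'}|f_{m'}|\qquad\text{for a long block.} \tag{2.11}$$

As $Q_0\le2R$, these inequalities imply $Q_j\le594R$ for all $j$. Now (2.9) proves (a).

**Proof of (b).** Let $\sigma_j$ be the number in Lemma 2.3 for the $j$th block. Then $\sum\sigma_j^2\le R^2$. For long blocks, (2.11) gives $Q_{j+1}\le34\sigma_j$.

In a short block $\sum\theta_k\le\frac12$, so $w_k\ge\frac12$. Fix $0<\varepsilon<\frac13$. Let $k_0$ be the largest index such that the X-steps in $[k_0,n^*]$ have total length at least $\varepsilon T$. Their weights $\theta_k$ add up to at least $\varepsilon/2$. By (2.7), one of them satisfies $|D_{k-1}|\le2\sigma_j/\sqrt\varepsilon$. For this $k$,

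$$|D_k|=|(1-\theta_k)D_{k-1}-\lambda_kf_k|\le4\sigma_j/\sqrt\varepsilon.$$

The X-steps in $(k,n^*]$ have total length less than $\varepsilon T$. The same holds for the Y-steps there, because $L_{n^*}\ge L_k$. Hence

$$|D_{n^*}|\le4\sigma_j/\sqrt\varepsilon+\tfrac73\varepsilon T\rho\le4\sigma_j/\sqrt\varepsilon+\varepsilon Q_j.$$

Since $Q_j$ is bounded and $\varepsilon$ is arbitrary, $|D_{n^*}|\to0$ along the short blocks. Thus $Q_{j+1}\le\frac{17}{18}Q_j+o(1)$ for both kinds of block, and $Q_j\to0$. By (2.9), $t_n|f_n|\to0$.

Since $f_n\to0$, every weak cluster point is a zero. The distance from $u_{m_j}$ to each zero is nonincreasing, so Opial's lemma shows that $u_{m_j}$ converges weakly to a zero. The second inequality in (2.9) extends this to the whole sequence. □

*Remark 2.5.* We have not optimized the constant. The proof of (a) uses only the nonexpansiveness of resolvents, so (a) holds for $m$-accretive operators with a zero in any Banach space.

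The scheme also retains linear convergence when the resolvents provide it. Suppose that $0<c<1$ and $\operatorname{dist}(J_{\lambda_n}b,Z)\le c\operatorname{dist}(b,Z)$ for all $b$ and $n$. Convexity of the distance and induction then give $\operatorname{dist}(u_n,Z)\le c^{n/3}\operatorname{dist}(x,Z)$.

With two-step memory, keeping both points forces the X-steps and Y-steps to alternate. The lag is then an alternating sum, which may be tiny compared with the length of the block, and (2.8) is no longer sufficient. We use instead the following estimate, whose constant does not depend on that length. It says that if two proximal sequences stay close while their lag sweeps through $[0,\delta]$, then they end near a point with a small residual.

**Lemma 2.6.** *Consider the steps (2.6) for $m<k\le n$, with both kinds of step present and all $\theta_k=0$. Put $G_k=\max_{m\le i\le k}L_i$, and assume that $L_n=G_n=\delta>0$. Then*

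$$|Y_n-J_\delta Y_n|\le45M,\qquad M=\frac1\delta\sum_{k=m+1}^n\big((G_k-G_{k-1})|D_{k-1}|+\lambda_k^2|f_k|\big). \tag{2.12}$$

*Proof.* The X-steps and the Y-steps generate two ordinary proximal sequences $\{x_i\}$ and $\{y_l\}$. Let $0=s_0<s_1<\cdots$ and $0=r_0<r_1<\cdots$ be the partial sums of their steps. They end at $a=a_n$ and $b=b_n$, where $a=b+\delta$.

Let $\psi(s,r)$ be the continuous function on $[0,a]\times[0,b]$ that is bilinear on each grid cell and takes the value $\psi_{i,l}=|x_i-y_l|$ at $(s_i,r_l)$. For $s\in(s_{i-1},s_i]$ put

$$\hat s=s_i-s,\qquad \nu_X(s)=\frac{|x_i-x_{i-1}|}{s_i-s_{i-1}},$$

and define $\hat r$ and $\nu_Y(r)$ in the same way. The triangle inequality gives $|\psi_s|\le\nu_X$ and $|\psi_r|\le\nu_Y$. Moreover,

$$B:=\sum_{k=m+1}^n\lambda_k^2|f_k|=2\int_0^a\hat s\,\nu_X\,ds+2\int_0^b\hat r\,\nu_Y\,dr.$$

Monotonicity at $x_i,y_l$ and the Cauchy–Schwarz inequality give

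$$\frac{\psi_{i,l}-\psi_{i-1,l}}{s_i-s_{i-1}}+\frac{\psi_{i,l}-\psi_{i,l-1}}{r_l-r_{l-1}}\le0;$$

when $\psi_{i,l}=0$ this is immediate. By bilinearity, it follows that

$$\psi_s+\psi_r\le-(\hat s+\hat r)\psi_{sr}$$

inside every cell.

Let $\Omega$ be a measurable subset of the rectangle whose horizontal and vertical sections are intervals. The integral of $\psi_{sr}$ over an interval in $r$ is a difference of two values of $\psi_s$, so its absolute value is at most $2\nu_X(s)$. Likewise, its integral over an interval in $s$ is bounded by $2\nu_Y(r)$. Hence

$$\iint_\Omega(\psi_s+\psi_r)\,ds\,dr\le B. \tag{2.13}$$

For $0<h\le\delta$, let $k(h)$ be the first index with $L_k\ge h$, and put $r(h)=b_{k(h)}$. Take

$$\Omega=\{(r+h,r):0<h\le\delta,\ r(h)\le r\le b\}.$$

Its sections are intervals because $r(h)$ and $r(h)+h$ are nondecreasing.

The index $k=k(h)$ is an X-step, and the point $(r(h)+h,r(h))$ lies on the grid edge from $(a_{k-1},b_k)$ to $(a_k,b_k)$. At this point $\psi\le|D_{k-1}|+\lambda_k|f_k|$. The set of $h$ with $k(h)=k$ has length $G_k-G_{k-1}\le\lambda_k$. Integrating (2.13) along the diagonals $s-r=h$ therefore gives

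$$\int_0^\delta\psi(b+h,b)\,dh\le\sum_k(G_k-G_{k-1})|D_{k-1}|+2B\le2\delta M. \tag{2.14}$$

Write $y=Y_n$. Let $U(h)$ be the piecewise affine interpolant of $\{x_i\}$ at time $b+h$, and let $\hat U(h)=x_i$ when $b+h\in(s_{i-1},s_i]$. By convexity, $|U(h)-y|\le\psi(b+h,b)$. Also $\int_0^\delta|U-\hat U|\,dh\le B/2$. From (2.14) we obtain

$$\int_0^\delta|\hat U-y|\,dh\le\tfrac52\delta M,$$

together with points $h_1\in[0,\delta/3]$ and $h_2\in[2\delta/3,\delta]$ at which $|U-y|\le6M$.

Put $q=J_\delta y$ and $\eta=|y-q|$. We have $(y-q)/\delta\in Aq$ and $-U'\in A\hat U$, and $U-\hat U$ is a nonnegative multiple of $-U'$. Consequently,

$$\frac12\frac d{dh}|U-q|^2\le(U',\hat U-q)\le-\frac{(y-q,\hat U-q)}\delta\le\frac{-\eta^2+\eta|\hat U-y|}\delta.$$

Integrating from $h_1$ to $h_2$ yields

$$\tfrac12(\eta^2-12\eta M)-\tfrac12(\eta+6M)^2\le-\tfrac13\eta^2+\tfrac52\eta M.$$

Thus $\eta^2\le\frac{87}2\eta M+54M^2$, which implies $\eta\le45M$. □

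We can now treat the discrete oscillator (1.2).

**Theorem 2.7.** *Assume that $V_n(2)\to\infty$. There are $\alpha_n\in[0,1]$, depending only on $\{\lambda_n\}$ and with $\alpha_0=0$, such that for every maximal monotone $A$ with $Z\ne\emptyset$ and every initial point, the solution of (1.2) converges weakly to a point of $Z$.*

*Proof.* If $\sum\lambda_n^2=\infty$, take $\alpha_n=0$ and apply the theorem of Brézis and Lions [5] recalled in Section 1. Assume from now on that $\sum\lambda_n^2<\infty$.

**Construction.** Every tail of $\{\Delta_n\}$ has infinite quadratic variation. There are therefore indices $m_j<l_j\le m_{j+1}$ with $\sum_j(\Delta_{l_j}-\Delta_{m_j})^2=\infty$. Since $\sum\lambda_n^2<\infty$, the numbers

$$c_j=\min\{1,|\Delta_{l_j-1}-\Delta_{m_j}|\}$$

also satisfy $\sum c_j^2=\infty$. Discard those $j$ with $c_j=0$.

Let $n_j>m_j$ be the first index with $\delta_j:=|\Delta_{n_j}-\Delta_{m_j}|\ge c_j$, and put $m_j'=n_j+1\le l_j$. Discard also those $j$ for which

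$$\sum_{m_j<k\le m_j'}\lambda_k^2\le\delta_j^2 \tag{2.15}$$

fails; their $\delta_j^2$ have a finite sum. For the remaining blocks $(m_j,m_j']$ we have $n_j\ge m_j+2$ and

$$\sum_j\delta_j^2=\infty,\qquad\bar\delta:=\sup_j\delta_j\le1+\sup_n\lambda_n<\infty. \tag{2.16}$$

Outside these blocks use plain steps. Within a block, omitting the subscript $j$, label X those indices of $(m,n]$ that have the parity of $n$, and label the others Y. By the choice of $n$, we have $|L_k|\le\delta=L_n$ for $m\le k\le n$. With $G_k$ as in Lemma 2.6, put

$$\theta_k=\frac{G_k-G_{k-1}}{2\delta}\qquad(m<k\le n).$$

These weights vanish at Y-steps and add up to $\frac12$. Make $m'$ an X-step with $\theta_{m'}=\frac12$. Every step uses only the last two iterates, so the scheme has the form (1.2).

**Estimate for one block.** Fix $p\in Z$. For $m\le k\le n$ we have $\frac14\le w_k\le\frac12$. Lemma 2.3 gives

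$$\sum_{m<k\le n}\theta_k|D_{k-1}|^2+|D_n|^2+\sum_{m<k\le m'}\lambda_k^2|f_k|^2\le4\sigma^2. \tag{2.17}$$

In particular, $\Theta:=\sum_{m<k\le n}\theta_k|D_{k-1}|\le2\sigma$.

Repeat the steps in $(m,n]$ with all $\theta_k$ replaced by zero, and denote the resulting quantities by tildes. The points $Y_k$ are unchanged. At an X-step, (2.1) gives

$$|\tilde X_k-X_k|^2+\lambda_k^2|\tilde f_k-f_k|^2\le\big(|\tilde X_{k-1}-X_{k-1}|+\theta_k|D_{k-1}|\big)^2.$$

By induction,

$$|\tilde X_k-X_k|^2+\sum_{m<i\le k}\lambda_i^2|\tilde f_i-f_i|^2\le\Big(\sum_{m<i\le k}\theta_i|D_{i-1}|\Big)^2\le\Theta^2.$$

Using (2.15), (2.17) and the Cauchy–Schwarz inequality, we see that the quantity $M$ of Lemma 2.6 for the modified steps satisfies

$$M=2\sum\theta_k|\tilde D_{k-1}|+\frac1\delta\sum\lambda_k^2|\tilde f_k|\le3\Theta+(2\sigma+\Theta)\le10\sigma.$$

Hence $|Y_n-J_\delta Y_n|\le450\sigma$. Also $|u_{m'}-Y_n|\le\frac12|D_n|+\lambda_{m'}|f_{m'}|\le3\sigma$.

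Restoring the subscript, put $v_j=J_{\delta_j}Y_{n_j}$ and $g_j=(Y_{n_j}-v_j)/\delta_j\in Av_j$. We have shown that

$$|u_{m_j'}-v_j|\le453\sigma_j,\qquad\delta_j|g_j|\le450\sigma_j,\qquad\sum_j\sigma_j^2\le|x-p|^2. \tag{2.18}$$

**Variance of the clock.** Start the clock at a restart $\ell$. We claim that for $k\ge\ell$,

$$\operatorname{Var}S_k\le\sum_{i>\ell}\lambda_i^2+\sum_{j:\ (m_j,m_j']\cap(\ell,k]\ne\emptyset}\delta_j^2. \tag{2.19}$$

Given the descending path, the conditional variance of $S_k$ is at most the first sum. The conditional mean is the length $\sum\lambda_i$ of the path. The path visits every intermediate restart. Its pieces in different blocks are therefore independent, and outside the blocks it is deterministic.

Inside a block there are three cases.

- A piece starting at a Y-step is deterministic.
- A piece starting at an X-step $i\le n$ has length $a_i$ if it stays on X-steps. It has length $a_i-L_{i'-1}$ if it passes to $Y$ at step $i'$.
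- A piece starting at $m'$ has length $\lambda_{m'}$ plus either $b_n=a_n-\delta$ or one of the preceding values with $i=n$.

In each case the length lies within $\delta$ of a constant, so its variance is at most $\delta^2$. This proves (2.19).

**Convergence.** Fix $\varepsilon>0$, and call block $j$ *good* if $|g_j|\le\varepsilon$. By (2.18), the $\delta_j^2$ of the other blocks have a finite sum. By (2.16), there are infinitely many good blocks.

For large $k$, let $j$ be the last good block with $m_j'\le k$. Then $j\to\infty$ as $k\to\infty$. At most one good block meets $(m_j',k]$. For the clock started at $m_j'$, (2.19) therefore gives $\operatorname{Var}S_k\le\bar\delta^2+o(1)$. By Lemma 2.1(b) and (2.18), there are $v'$ and $g'\in Av'$ with

$$|g'|\le\varepsilon,\qquad|u_k-v'|\le\varepsilon\bar\delta+o(1).$$

Now $|u_k-J_1u_k|\le2|u_k-v'|+|g'|$, and $\varepsilon$ is arbitrary. Thus $u_k-J_1u_k\to0$, and all weak cluster points belong to $Z$.

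Finally, $|u_k-p|$ is nonincreasing along the restarts. For $m<k<m'$ in a block, both $|X_k-p|^2$ and $|Y_k-p|^2$ are at most $|u_m-p|^2$. Their average $\Phi_k$ has weights at least $\frac14$ and is at least $|u_m-p|^2-\sigma^2$. Each is therefore at least $|u_m-p|^2-4\sigma^2$. So $\lim|u_k-p|$ exists. Since $p\in Z$ was arbitrary, Opial's lemma completes the proof. □

Together these results give the classification announced in Section 1.

**Theorem 2.8.** *Let $d\ge1$ and let $\{\lambda_n\}$ be a positive sequence. The following are equivalent.*

*(i) $V_n(d)\to\infty$.*

*(ii) There are weights for which (1.3) converges weakly to a zero, for every Hilbert space, every maximal monotone $A$ with $Z\ne\emptyset$, and every $x$.*

*(iii) There are weights for which (1.3), with $H=\mathbb C$ and $x=1$, converges to $0$ for every operator $Az=\mathrm i\omega z$ with $\omega>0$.*

*For weights as in (ii) and an arbitrary maximal monotone $A$, we have $u_n\rightharpoonup p$ for some $p\in Z$ if and only if $\{u_n\}$ is bounded.*

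*Proof.* The implication (i)⇒(ii) is [5] for $d=1$, Theorem 2.7 for $d=2$, and Theorem 2.4 for $d\ge3$. Clearly (ii)⇒(iii), and (iii)⇒(i) follows from Theorem 2.2.

A weakly convergent sequence is bounded. Conversely, suppose that $|u_n|\le K$ for all $n$. Let $N$ be the normal cone operator of the closed ball of radius $K+1$ about $0$. The domain of $A$ meets the interior of this ball, so $A+N$ is maximal monotone. Its domain is bounded, so it has a zero [22, Chapter II]. The sequence $\{u_n\}$ also solves (1.3) for $A+N$, and hence converges weakly to a zero $p$ of $A+N$. Since $|p|\le K$, we have $p\in Z$. □

*Remark 2.9.* An alternating sum of consecutive terms of a monotone positive sequence is bounded in absolute value by its largest term. For monotone steps, therefore, $V_n(2)=V_n(1)$. Three examples illustrate the results.

- For $\lambda_n=(2+(-1)^n)/n$, the proximal point algorithm fails for a rotation. Since $\Delta_n\to\infty$, suitable weights make (1.2) converge weakly for every maximal monotone operator with a zero.
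- For $\lambda_n=1/n$, no choice of $\alpha_n\in[0,1]$ does so, but a three-step scheme does.
- For $\lambda_n=1$ and $\operatorname{dist}(x,Z)=1$, every two-step scheme (1.3) has worst-case residual at least $1/(3\sqrt n)$. The scheme of Theorem 2.4 has residual at most $1100/n$.

The lower bound $1/(3V_n(d))$ has the correct order for $d=1$, by the estimate $|f_n|\le\operatorname{dist}(x,Z)/V_n(1)$ of [5]. It also has the correct order for $d=2$ with monotone steps, and for $d\ge3$ with nonsummable steps. We do not know whether it does for $d=2$ with general steps. The lower bounds concern nonnegative weights only. The weights in Theorems 2.4 and 2.7 use advance knowledge of the steps, but none of $A$ or $x$.

## References

[1] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

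[2] H. Khatibzadeh, "Asymptotic behavior of a discrete nonlinear oscillator with damping dynamical system," *Advances in Difference Equations*, vol. 2011, Article ID 867136, 2011.

[3] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[4] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[5] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[6] P.-L. Lions, "Une méthode itérative de résolution d'une inéquation variationnelle," *Israel Journal of Mathematics*, vol. 31, pp. 204–208, 1978.

[7] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

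[8] P. L. Combettes and L. E. Glaudin, "Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," *SIAM Journal on Optimization*, vol. 27, pp. 2356–2380, 2017.

[9] R. C. James, "A non-reflexive Banach space isometric with its second conjugate space," *Proceedings of the National Academy of Sciences USA*, vol. 37, pp. 174–177, 1951.

[10] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM Journal on Optimization*, vol. 30, pp. 1905–1921, 2020.

[11] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[12] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[13] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

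[14] D. Kim, "Accelerated proximal point method for maximally monotone operators," *Mathematical Programming*, vol. 190, pp. 57–87, 2021.

[15] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," *SIAM Journal on Numerical Analysis*, vol. 61, pp. 2813–2843, 2023.

[16] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, PMLR vol. 162, 2022.

[17] J. K. Alcala, Y. T. Chow, and M. Sunkula, "Moving anchor extragradient methods for smooth structured minimax problems," preprint, 2023.

[18] H. Shugart, S. Wang, and J. M. Altschuler, "Negative momentum for convex-concave optimization," arXiv:2604.17145, 2026.

[19] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

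[20] N. N. Kuznetsov, "Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation," *USSR Computational Mathematics and Mathematical Physics*, vol. 16, no. 6, pp. 105–119, 1976.

[21] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[22] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[23] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.
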